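\documentclass[oneside,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hop}{\mathsf{H}}
\renewcommand{\top}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{center}
{\Large From Uniqueness to Global Convergence in Non-Unitary\\[1mm]
Joint Diagonalization: The Likelihood Criterion\\[1mm]
with Redundant Outputs}\\[4mm]
Claude. Autonomous unpublished manuscript\\[8mm]
\end{center}

\begin{abstract}
Uniqueness conditions for joint diagonalization ensure that a separation criterion has the right global minimizers. They leave open whether a descent method finds them. We answer this question for Pham's likelihood criterion and its non-circular extension, assuming non-degenerate covariance and pseudo-covariance matrices that are exactly jointly diagonalizable. For $m\ge7$ sources the criterion can have non-separating local minima, even when the modulus of uniqueness $\rho$ is arbitrarily close to its ideal value $0$. All such minima disappear when the demixing matrix is given enough redundant columns. If $\rho<1$ and the number of columns is $N\ge2^{14}\kappa^{16}m^3/(1-\rho)$, where $\kappa$ is the dynamic range of the sources, then every second-order critical point separates all sources exactly. Uniqueness is therefore equivalent to the absence of spurious local minima for large $N$. The order $1/(1-\rho)$ is optimal, and no threshold depending on $m$ alone exists. Redundancy also removes all spurious minima of the Infomax likelihood for independent real Gaussian scale mixtures with finite fourth moments, at most one of which is Gaussian.
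\end{abstract}

\begin{center}
\textbf{\small Index Terms}\\[2mm]
Non-unitary joint diagonalization, spurious local minima, global convergence,\\
Blind Source Separation (BSS), non-circularity, Infomax.
\end{center}

\section{Introduction}

Many methods for Blind Source Separation (BSS) estimate a demixing matrix by making several statistics of the observations diagonal at once. Such a method needs two things: the joint diagonalizer must be unique up to order and scale, and the algorithm must find it. The first requirement is well understood. Afsari \cite{afsari} characterized uniqueness for real symmetric matrices. Kleinsteuber and Shen \cite{ks} did so for arbitrary mixtures of Hermitian and complex symmetric matrices, and pointed to the critical points of diagonality measures and the convergence of iterative algorithms as the next subject of study. This leads to the question of the present work: \emph{Does uniqueness of the joint diagonalizer guarantee that local minimization separates the sources?}

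For non-stationary sources, the standard criterion is the Gaussian likelihood of Pham \cite{pham} and Pham and Cardoso \cite{pc}. It requires no whitening, and the mixing matrix enters it only through a change of coordinates. Gaussian criteria for non-circular and non-white sources are developed in \cite{la}. For non-Gaussian sources, the corresponding method is Infomax \cite{bs}, which is also a likelihood method \cite{cardoso}. All these criteria are non-convex functions on the general linear group.

Existing convergence theory is mostly of two kinds. It gives fast convergence near a solution, as in \cite{sh}, or convergence to some stationary point, as in \cite{ulc} for unitary transformations. For diagonalization by similarity, \cite{troedsson} gives conditions that exclude convergence to singular matrices. None of these results excludes a wrong local minimum. Exactly diagonalizable data can also be treated algebraically \cite{ks}, and randomized algebraic methods tolerate small noise \cite{hk}, but this says nothing about the minima of the likelihood.

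Global statements are known when the data are whitened and the sources are extracted one at a time. Delfosse and Loubaton \cite{dl} treated the kurtosis. Belkin, Rademacher and Voss \cite{brv} identified convexity in the squared coordinates as the mechanism behind such results, and our hypotheses are of that type. In the opposite direction, the mutual information has spurious minima for multimodal sources \cite{pv}. We know of no earlier result that rules out spurious minima of a non-unitary likelihood criterion for arbitrary numbers of sources and matrices.

We first show that the answer to the question is negative for Pham's criterion as it stands. Our main result is that it becomes positive when the $m\times m$ demixing matrix is replaced by an $m\times N$ matrix with $N$ large. For exactly diagonalizable, non-degenerate data with a unique joint diagonalizer, every column of every second-order critical point is then an exact demixing vector, and every source is extracted. The threshold for $N$ is explicit and independent of the mixing matrix. Moreover, any given spurious minimum becomes a strict saddle as soon as each column is duplicated once.

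Rectangular log-determinant terms are familiar from optimal design \cite{kw}, overcomplete Infomax \cite{ssl} and analysis operator learning \cite{hkd}. Removing local minima by additional columns is the principle of the Burer--Monteiro method \cite{bm,bvb}. There the columns enter only through a Gram matrix, which is not the case here. Splitting a unit in order to leave a local minimum is an idea from neural networks \cite{fa,lww,sys}, and quadratic majorants of contrasts underlie the algorithms of \cite{om}. Our new ingredient is an identity showing that, at any critical point, the curvatures of certain splittings have a non-positive sum. We then show that sufficiently many columns can imitate these splittings, even if no two of them coincide.

Section~\ref{sec:model} introduces the model and the criterion, and Section~\ref{sec:main} states the main results. Section~\ref{sec:appl} derives consequences for gradient descent, estimated matrices and Infomax. All proofs are in the appendix.

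\section{Complex BSS and the Redundant Likelihood Criterion}
\label{sec:model}

\subsection{Notations}

Throughout, $\K$ is $\R$ or $\C$, and $m\ge2$. The symbols $(\cdot)^\top$, $(\cdot)^\hop$ and $(\cdot)^*$ stand for transpose, Hermitian transpose and conjugate. We write $\langle x,y\rangle=\Re\,x^\hop y$, and $\|\cdot\|$ is the Euclidean or spectral norm. A matrix $X$ has columns $x_k$ and entries $x_{lk}$, and $e_l$ is the $l$-th coordinate vector. Derivatives and quadratic forms on $\K^m$ are taken over $\R$. The symmetric bilinear form of a quadratic form $V(\cdot)$ is written $V(\cdot,\cdot)$.

A critical point is \emph{second-order critical} if its Hessian is positive semidefinite, and a \emph{strict saddle} otherwise. Every local minimizer is second-order critical.

\subsection{The Joint Diagonalization Model}

Let $w=As$ be a mixture of $m$ sources, with $A\in\K^{m\times m}$ invertible. We are given $n$ pairs of covariance and pseudo-covariance matrices
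\begin{equation}\label{eq:model}
C_i=A\diag(\omega_{i1},\dots,\omega_{im})A^\hop,\qquad
R_i=A\diag(\gamma_{i1},\dots,\gamma_{im})A^\top,\qquad |\gamma_{il}|<\omega_{il}.
\end{equation}
The strict inequality is what we mean by \emph{non-degenerate}. For $\K=\R$ we put $R_i=0$. Section~\ref{sec:conv} explains how indefinite matrices fit into this model.

A \emph{joint diagonalizer} is an invertible $X$ such that all $X^\hop C_iX$ and $X^\hop R_iX^*$ are diagonal. It is \emph{essentially unique} if every joint diagonalizer equals $A^{-\hop}$ up to order and scale of the columns. We define the \emph{modulus of uniqueness} and the \emph{dynamic range} by
\begin{equation}\label{eq:rho}
\rho=\max_{k\ne l}\frac{\sum_i\omega_{ik}\omega_{il}+\bigl|\sum_i\gamma_{ik}\gamma_{il}^*\bigr|}{\nu_k\nu_l},
\qquad
\kappa=\max_l\frac{\max_i(\omega_{il}+|\gamma_{il}|)}{\min_i(\omega_{il}-|\gamma_{il}|)},
\end{equation}
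where $\nu_l^2=\sum_i(\omega_{il}^2+|\gamma_{il}|^2)$. Neither quantity changes when the columns of $A$ are rescaled. If all $R_i$ vanish, $\rho$ is the collinearity measure of \cite{afsari,ks}. By the Cauchy--Schwarz inequality, $\rho\le1$, with equality exactly when there are $k\neq l$ and $c\ne0$ such that
\begin{equation}\label{eq:bad}
\omega_{il}=|c|^2\omega_{ik}\quad\text{and}\quad\gamma_{il}=c^2\gamma_{ik}\qquad\text{for all }i.
\end{equation}
This is the obstruction to uniqueness found in \cite{ks}.\footnote{In the notation of \cite{ks}, we read condition (ii) of Theorem 3 in the arXiv version as $\|\omega_k\|\|\omega'_l\|=\|\omega_l\|\|\omega'_k\|$, in agreement with Theorem 2 there. Our proofs do not depend on that theorem.}

\subsection{The Criterion}

The contrast of a single output $x^\hop w$ is
\begin{equation}\label{eq:F}
F(x)=\prod_{i=1}^n\Bigl((x^\hop C_ix)^2-|x^\hop R_ix^*|^2\Bigr)^{1/(2n)}.
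\end{equation}
For $N\ge m$, let $\mathcal X_N$ be the set of matrices in $\K^{m\times N}$ of rank $m$ with no zero column. On this set we minimize
\begin{equation}\label{eq:J}
J_N(X)=-\log\det\sum_{k=1}^N\frac{x_kx_k^\hop}{F(x_k)}.
\end{equation}
The value does not change when a column is multiplied by a nonzero scalar. Thus $J_N$ may be regarded as a function on the oblique manifold of matrices with unit columns, where its sublevel sets are compact.

For $N=m$ we have $J_m(X)=\sum_k\log F(x_k)-\log|\det X|^2$. Up to constants, this is the average Gaussian mutual information of the outputs. If all $R_i$ vanish, it is Pham's criterion
\[
\frac1n\sum_{i=1}^n\log\frac{\det\diag(X^\hop C_iX)}{\det(X^\hop C_iX)}
\]
plus a constant.

\begin{definition}[Separation]
A matrix $X\in\mathcal X_N$ is \emph{separating} if every column of $A^\hop X$ has exactly one nonzero entry. A local minimizer of $J_N$ that is not separating is \emph{spurious}.
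\end{definition}

A separating matrix has rank $m$, so it extracts every source at least once. Any $m$ linearly independent columns of it form a demixing matrix. Different sources may be extracted with different multiplicities, so a separating local minimizer need not be a global one.

\subsection{A Unified Class of Contrasts}

Our argument uses only three properties of $F$. We state them in \emph{source coordinates}, that is, with $A^\hop x$ as the variable. This substitution changes $J_N$ by a constant and amounts to assuming $A=I$.

\begin{definition}[Admissible Contrast]\label{def:adm}
Let $F$ be positive and of class $C^2$ on $\K^m\setminus\{0\}$, with $F(cx)=|c|^2F(x)$ for $c\in\K$. We call $F$ \emph{admissible}, with constants $a\ge1$ and $0<\sigma\le1$, if the following holds in source coordinates for some scaling of the columns of $A$. For each unit vector $x$ there is a quadratic form
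\begin{equation}\label{eq:sep}
V_x(u)=\sum_{l=1}^mV_{x,l}(u_l)
\end{equation}
such that, for all $u\in\K^m$ and all unit vectors $x,y$,
\begin{itemize}
\item[\rm(A1)] $\|u\|^2\le F(u)\le V_x(u)\le a\|u\|^2$, and $V_x(x)=F(x)$;
\item[\rm(A2)] $|V_x(u)-V_y(u)|\le2a^2\|u\|^2\sum_l|x_l^2-y_l^2|$;
\item[\rm(A3)] the form $K_x(u)=V_x(u)-\frac12\nabla^2F(x)[u,u]$ satisfies $K_x(x_le_l)\ge\sigma|x_l|^4$ for all $l$, with at most one exception.
\end{itemize}
Here $u_l,x_l,y_l$ denote coordinates.
\end{definition}

Condition (A1) says that $F$ is a lower envelope of quadratic forms that do not couple different sources. Condition (A2) is a smoothness requirement, and (A3) expresses uniqueness.

\begin{lemma}\label{lem:adm}
In the model \eqref{eq:model} with $\rho<1$, the contrast \eqref{eq:F} is admissible with $a=\kappa^2$ and $\sigma=(1-\rho)/\kappa^2$.
\end{lemma}

\section{Uniqueness and Spurious Local Minima}
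\label{sec:main}

We begin with the negative result. Its case $N=m$ concerns Pham's original criterion.

\begin{theorem}\label{thm:trap}
Let $m\ge7$ and let $N$ be a multiple of $m$. Put $R_i=0$ and
\[
C_i=I+n\,e_ie_i^\top\quad(1\le i\le m),\qquad C_i=I\quad(m<i\le n),
\]
so that $\rho=3/(n+3)$. For all sufficiently large $n$, over $\R$ and over $\C$, the criterion $J_N$ with contrast \eqref{eq:F} has a spurious local minimizer. No continuous path along which $J_N$ is non-increasing leads from it to a separating matrix.
\end{theorem}

Hence no upper bound on $\rho$ guarantees the success of local descent, and neither does any threshold for $N$ that depends only on $m$. Nevertheless, each individual trap is opened by a single duplication. When the columns are scaled so that $F(x_k)=1$, we write
\begin{equation}\label{eq:Q}
Q=(XX^\hop)^{-1},\qquad\lambda_k=x_k^\hop Qx_k.
\end{equation}

\begin{theorem}\label{thm:double}
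Let $F$ be admissible and $N\ge m$. Let $X$ be a critical point of $J_N$, scaled so that $F(x_k)=1$. If
\begin{equation}\label{eq:test}
\tfrac12\lambda_k\nabla^2F(x_k)[u,u]\ge u^\hop Qu\qquad\text{for all }k\text{ and all }u\in\K^m,
\end{equation}
then $X$ is separating. If \eqref{eq:test} fails for some $k$ and $u$, then $[X,X]$ is a strict saddle of $J_{2N}$, and moving the two copies of $x_k$ in the directions $u$ and $-u$ gives negative curvature.
\end{theorem}

After leaving this saddle, a descent method could be trapped again at a point without repeated columns. The main theorem excludes this for large $N$.

\begin{theorem}\label{thm:main}
Let $F$ be admissible with constants $a$ and $\sigma$, and let
\[
N\ge N_0:=2^{14}a^7m^3/\sigma.
\]
Then every second-order critical point of $J_N$ is separating.
\end{theorem}

For joint diagonalization this turns the uniqueness condition into a characterization of the absence of spurious minima.

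\begin{theorem}\label{thm:equiv}
For the model \eqref{eq:model} and the contrast \eqref{eq:F}, the following are equivalent.
\begin{enumerate}[(i)]
\item The joint diagonalizer is essentially unique.
\item $\rho<1$.
\item For all sufficiently large $N$, every non-separating critical point of $J_N$ is a strict saddle.
\item For some multiple $N$ of $m$, the criterion $J_N$ has no spurious local minimizer.
\end{enumerate}
In this case the conclusion of (iii) holds for every
\begin{equation}\label{eq:N0}
N\ge\frac{2^{14}\kappa^{16}m^3}{1-\rho}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:trap} shows that $\kappa$ cannot be dropped from \eqref{eq:N0}. The next statement shows that the dependence on $\rho$ has the right order.

\begin{proposition}\label{prop:sharp}
Let $m=n=2$, $R_i=0$, $C_1=\diag(1+\delta,1)$ and $C_2=\diag(1,1+\delta)$, with $0<\delta\le1$. Then $\kappa\le2$, and for every odd $N$ with $3\le N\le\frac1{4(1-\rho)}$, every global minimizer of $J_N$ is spurious.
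\end{proposition}

\section{Applications to BSS}
\label{sec:appl}

\subsection{Global Convergence and Consistency}
\label{sec:conv}

Consider any finite family of Hermitian matrices $A\Omega A^\hop$ and complex symmetric matrices $A\Gamma A^\top$, with $\Omega$ and $\Gamma$ diagonal. Lagged covariances and cumulant slices give rise to such families \cite{ks}. Suppose that one Hermitian member $C_0$ is positive definite, as the covariance of a noise-free mixture is. Form the pair $(C_0,0)$, the pair $(C_0+\tau B,0)$ for every other Hermitian member $B$, and the pair $(C_0,\tau B)$ for every symmetric member $B$. For small $\tau>0$ these pairs satisfy \eqref{eq:model}, and they have the same joint diagonalizers as the original family. Our results therefore apply to any combination of non-stationarity, non-circularity, non-whiteness and non-Gaussianity that is expressed by such a family.

\begin{corollary}[Global Convergence]\label{cor:gd}
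Assume \eqref{eq:model}, $\rho<1$ and \eqref{eq:N0}. For every $c\in\R$ there is $h_0>0$ with the following property. For each step size $0<h<h_0$, Riemannian gradient descent on the oblique manifold,
\[
X\mapsto\exp_X\bigl(-h\operatorname{grad}J_N(X)\bigr),
\]
converges to a separating matrix from almost every starting point with $J_N<c$.
\end{corollary}

In practice the matrices are estimated and have no exact joint diagonalizer. Every local minimizer is then a consistent estimator, whichever one the algorithm finds.

\begin{corollary}[Consistency]\label{cor:noise}
Assume \eqref{eq:model} and $\rho<1$, and fix $N$ as in \eqref{eq:N0}. Let Hermitian matrices $\widehat C_i$ and symmetric matrices $\widehat R_i$ tend to $C_i$ and $R_i$. Then the second-order critical points of the criterion built from $(\widehat C_i,\widehat R_i)$, scaled to unit columns, approach the set of separating matrices uniformly.
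\end{corollary}

\subsection{Infomax}

Let $\K=\R$ and $\psi(u)=2\log\cosh\sqrt u$. Define $F$ by
\begin{equation}\label{eq:infomax}
\log F(x)=\min_{r\in\R}\Bigl\{\E\,\psi\bigl(e^{-r}(x^\top w)^2\bigr)+r\Bigr\}.
\end{equation}
Then $J_m/2$ is the Infomax loss $\sum_k\E\log\cosh(x_k^\top w)-\log|\det X|$, minimized over the scales of the columns.

\begin{corollary}\label{cor:infomax}
Let $s_l=\sqrt{\omega_l}\,g_l$, where $g$ is a standard Gaussian vector and $\omega$ is a random vector independent of $g$, with positive entries and finite second moments. Suppose that no two entries of $\omega$ are almost surely proportional. Then the contrast \eqref{eq:infomax} is admissible. In particular, for all sufficiently large $N$, every second-order critical point of $J_N$ is separating.
\end{corollary}

The hypotheses hold for independent Gaussian scale mixtures with positive scales and finite fourth moments, at most one of which is Gaussian. Examples are Laplace and logistic sources, and Student sources with more than four degrees of freedom. The source densities need not match the model density.

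\subsection{An Adaptive Choice of the Redundancy}

The threshold $N_0$ is a worst-case bound and depends on unknown quantities. Condition \eqref{eq:test}, by contrast, can be checked from the observations. This suggests the following procedure.

\begin{center}
\begin{tabular}{p{0.93\columnwidth}}
\toprule
\textbf{Algorithm 1.} Separation by doubling\\
\midrule
Step 1: Put $N=m$ and choose any $X\in\mathcal X_m$.\\[0.5mm]
Step 2: Descend from $X$ to a second-order critical point of $J_N$, again called $X$.\\[0.5mm]
Step 3: If \eqref{eq:test} holds, return $m$ linearly independent columns of $X$.\\[0.5mm]
Step 4: Otherwise replace $X$ by $[X,X]$ and $N$ by $2N$, and go to Step 2.\\
\bottomrule
\end{tabular}
\end{center}

\begin{corollary}\label{cor:alg}
If $F$ is admissible and Step 2 is carried out exactly, Algorithm 1 returns a demixing matrix after at most $\lceil\log_2(N_0/m)\rceil$ doublings.
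\end{corollary}

\section{Conclusions}

For non-degenerate, exactly diagonalizable data, uniqueness does not protect the square likelihood criterion from spurious minima. With enough redundant outputs, it is exactly the condition under which none exist. The same mechanism applies to Infomax for Gaussian scale mixtures.

We have not optimized the constant or the powers of $m$ and $\kappa$ in \eqref{eq:N0}, and their best values remain open. Our results do not cover off-diagonal least-squares criteria, or families whose Hermitian members have no positive definite linear combination.

\appendix
\section{Proofs}

Unless stated otherwise, we work in source coordinates, so $A=I$.

\subsection{Proof of Lemma~\ref{lem:adm}}

Let $S(x)$ be the block diagonal Hermitian matrix of size $2n$ with blocks
\[
\begin{bmatrix}x^\hop C_ix&x^\hop R_ix^*\\(x^\hop R_ix^*)^*&x^\hop C_ix\end{bmatrix},\qquad i=1,\dots,n.
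\]
Then $F(x)=(\det S(x))^{1/(2n)}$ and $S(x)=\sum_lS(x_le_l)$. Scale the sources so that $1\le\omega_{il}\pm|\gamma_{il}|\le\kappa$. This gives $\|x\|^2I\preceq S(x)\preceq\kappa\|x\|^2I$. With the normalized trace $\ntr=\frac1{2n}\tr$, put
\begin{equation}\label{eq:V}
V_x(u)=F(x)\,\ntr\bigl(S(x)^{-1}S(u)\bigr).
\end{equation}
This form has the structure \eqref{eq:sep}. The arithmetic--geometric mean inequality gives $F(u)\le V_x(u)$, and the rest of (A1), with $a=\kappa^2$, follows from the bounds on $S$.

For unit vectors $x,y$, let $d=\sum_l|x_l^2-y_l^2|$. Since $\bigl||x_l|^2-|y_l|^2\bigr|\le|x_l^2-y_l^2|$, we have $\|S(x)-S(y)\|\le\kappa d$, and hence $\|S(x)^{-1}-S(y)^{-1}\|\le\kappa d$. Also $F(y)\le V_x(y)\le F(x)+\kappa^2d$, and likewise with $x$ and $y$ exchanged. Thus $|V_x(u)-V_y(u)|\le2\kappa^3d\|u\|^2$, which implies (A2).

For (A3), let $x$ be a unit vector and $P=S(x)^{-1/2}S(x_le_l)S(x)^{-1/2}$. Expanding
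\[
F(x+tx_le_l)=F(x)\det\bigl(I+(2t+t^2)P\bigr)^{1/(2n)}
\]
to second order in $t\in\R$ gives
\[
K_x(x_le_l)=2F(x)\,\ntr\bigl((P-\ntr(P)I)^2\bigr)
\ge\frac2{\kappa^2}\,\ntr\Bigl(\bigl(S(x_le_l)-\ntr(P)S(x)\bigr)^2\Bigr).
\]
For $x_l\ne0$, let $\alpha_l\in[0,\pi/2]$ be the angle between $S(x_le_l)$ and $S(x)$ in the trace inner product. The right side is at least $2\kappa^{-2}|x_l|^4\sin^2\alpha_l$. By \eqref{eq:rho}, the angle between $S(x_ke_k)$ and $S(x_le_l)$ is at least $\arccos\rho$ for $k\ne l$. Hence at most one $\alpha_l$ is smaller than $\frac12\arccos\rho$. All others satisfy $\sin^2\alpha_l\ge(1-\rho)/2$. \qed

\subsection{Proof of Theorem~\ref{thm:trap}}

The value of $\rho$ is $(n+2n)/(n+2n+n^2)=3/(n+3)$. Let $W$ be the circulant $7\times7$ matrix with first row $\frac12(-1,1,1,0,1,0,0)$, a classical weighing matrix. It is orthogonal. The supports of any two rows meet in exactly two positions, and the same holds for columns.

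We claim that all nonzero entries of a unitary matrix $U$ with the same support as $W$ have modulus $\frac12$. If rows $p,p'$ share the columns $j,j'$, orthogonality of these rows and of these columns gives
\[
|U_{pj}||U_{p'j}|=|U_{pj'}||U_{p'j'}|,\qquad|U_{pj}||U_{pj'}|=|U_{p'j}||U_{p'j'}|.
\]
So opposite corners of this rectangle have equal moduli. Take indices modulo $7$. For $d\in\{1,2,4\}$, rows $p$ and $p+d$ share the columns $p+d$ and $p+2d$. Therefore
\[
|U_{p,p+d}|=|U_{p+d,p+2d}|,\qquad|U_{p,p+2d}|=|U_{p+d,p+d}|.
\]
The first relation makes the modulus constant on each of the three nonzero off-diagonals. The second ties each of them to the main diagonal. This proves the claim.

Let $X^0=[\diag(W,I_{m-7}),I_m,\dots,I_m]\in\mathcal X_N$. Let $\mathcal U$ be the compact set of matrices with unit columns such that $\bigl||x_{lk}|-|x^0_{lk}|\bigr|\le\frac14$ for all $l,k$. Let $\mathcal B\subset\mathcal U$ be the subset on which equality holds for some entry. We put $J_N=+\infty$ at rank-deficient matrices. No element of $\mathcal U$ is separating. It therefore suffices to show that, for large $n$,
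\begin{equation}\label{eq:barrier}
J_N>J_N(X^0)\quad\text{on }\mathcal B,
\end{equation}
since a minimizer of $J_N$ over $\mathcal U$ then has both stated properties.

For unit vectors $x$ we have $F(x)=\exp(\tau_np_n(x))$, where
\[
\tau_n=\frac{\log n}n,\qquad p_n(x)=\frac1{\log n}\sum_l\log(1+n|x_l|^2)\in[0,2m].
\]
Put $J^0(X)=-\log\det XX^\hop$, so that $J_N\ge J^0$. Among matrices with unit columns, $J^0$ is minimal exactly when $XX^\hop=\frac NmI$, and $X^0$ satisfies this equation.

Suppose that \eqref{eq:barrier} fails at points $X^{(n)}\in\mathcal B$ for infinitely many $n$. Pass to a subsequence with limit $X^\infty\in\mathcal B$. Since $J_N(X^0)\to J^0(X^0)$, we get $X^\infty(X^\infty)^\hop=\frac NmI$. The support of $X^\infty$ contains that of $X^0$. If the supports were equal, the leading $7\times7$ block of $X^\infty$ would be unitary, and the claim would contradict $X^\infty\in\mathcal B$. Thus, if $X^0$ has $z$ nonzero entries,
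\[
\liminf_n\sum_kp_n(x_k^{(n)})\ge z+1,\qquad\lim_n\sum_kp_n(x_k^0)=z.
\]
Uniformly near $X^\infty$ and $X^0$,
\[
J_N(X)=J^0(X)+\tau_n\sum_kx_k^\hop(XX^\hop)^{-1}x_k\;p_n(x_k)+O(\tau_n^2).
\]
The factors $x_k^\hop(XX^\hop)^{-1}x_k$ equal $m/N$ at both points. Hence
\[
J_N(X^{(n)})-J_N(X^0)\ge\tau_n\bigl(m/N-o(1)\bigr)>0
\]
for large $n$, a contradiction. \qed

\subsection{Optimality Conditions}
\label{app:opt}

Let $F$ be admissible, and put $V_x=V_{x/\|x\|}$ and $K_x=K_{x/\|x\|}$ for $x\ne0$. The function $V_x-F$ is non-negative and vanishes at $x$. Therefore $DF(x)[u]=2V_x(x,u)$, and $K_x$ is positive semidefinite. Homogeneity gives $K_x(x)=0$, so $x$ lies in the kernel of $K_x$.

Scale $X$ so that $F(x_k)=1$. Then $1/a\le\|x_k\|^2\le1$. In addition to \eqref{eq:Q}, write $V_k=V_{x_k}$, $K_k=K_{x_k}$, $M=XX^\hop$ and $\Pi=X^\hop QX$. The matrix $\Pi$ is an orthogonal projection of rank $m$ with diagonal entries $\lambda_k$, so
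\begin{equation}\label{eq:proj}
\sum_k\lambda_k=m,\qquad\sum_j|\Pi_{jk}|^2=\lambda_k.
\end{equation}

By scale invariance, minimizing $J_N$ is the same as minimizing $-\log\det M$ subject to $F(x_k)=1$ for all $k$. The Lagrange condition is
\begin{equation}\label{eq:first}
\langle Qx_k,u\rangle=\lambda_kV_k(x_k,u)\qquad\text{for all }k\text{ and }u,
\end{equation}
where the multiplier is identified by taking $u=x_k$. Equivalently, $x_k$ lies in the kernel of
\[
H_k(u):=\lambda_kV_k(u)-u^\hop Qu.
\]
At a critical point, a direction $\Delta$ with columns $\Delta_k$ is tangent to the constraints if and only if $\langle Qx_k,\Delta_k\rangle=0$ for all $k$. Expanding the Lagrangian to second order shows that $X$ is second-order critical if and only if, for all tangent $\Delta$,
\begin{equation}\label{eq:second}
\sum_k(H_k-\lambda_kK_k)(\Delta_k)+\tfrac12\tr\bigl((Q\dot M)^2\bigr)\ge0,
\qquad\dot M=X\Delta^\hop+\Delta X^\hop.
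\end{equation}
The trace term is non-negative, and \eqref{eq:test} says that every $H_k-\lambda_kK_k$ is positive semidefinite. The following identity is the basis of both positive theorems.

\begin{lemma}\label{lem:id}
Let $X$ be a critical point, let $D$ be the diagonal part of $Q$, and put $O=Q-D$. Then
\[
\sum_{k,l}H_k(x_{lk}e_l)=-\chi,\qquad\text{where}\quad\chi:=\tr(DM)-m\ge\frac{\|O\|^2}{\|Q\|^2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sep} and \eqref{eq:first},
\[
\lambda_kV_k(x_{lk}e_l)=\lambda_kV_k(x_k,x_{lk}e_l)=\Re\bigl((Qx_k)_l\,x_{lk}^*\bigr).
\]
The sum over $k$ is $\Re(QM)_{ll}=1$. Hence $\sum_kH_k(x_{lk}e_l)=1-Q_{ll}M_{ll}$, which gives the identity. Next, $OMO=Q-2D+DMD$, so $\chi=\tr(OMOD^{-1})$. The inequality follows because $M$ and $D^{-1}$ are both at least $\|Q\|^{-1}I$.
\end{proof}

Let $l(k)$ be the position of an entry of $x_k$ of largest modulus, and define the \emph{impurity}
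\[
\eta_k=1-|x_{l(k),k}|^2/\|x_k\|^2.
\]
The matrix $X$ is separating if and only if all $\eta_k$ vanish. After deletion of any one coordinate, at least the fraction $\eta_k$ of $\|x_k\|^2$ remains. Thus (A3) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:curv}
\sum_lK_k(x_{lk}e_l)\ge\frac{\sigma}{m}\|x_k\|^2\eta_k^2\ge\frac{\sigma}{am}\,\eta_k^2.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:double}}

Assume \eqref{eq:test}. Apply it with $u=x_{lk}e_l$ and sum over $k$ and $l$. Lemma~\ref{lem:id} and \eqref{eq:curv} yield
\[
0\le-\chi-\frac\sigma{am}\sum_k\lambda_k\eta_k^2.
\]
Since $\chi\ge0$ and $\lambda_k>0$, all impurities vanish.

Passing from $X$ to $[X,X]$ halves $Q$ and every $\lambda_k$, so \eqref{eq:first} is preserved. Suppose that $(H_k-\lambda_kK_k)(u)<0$. Subtracting a real multiple of $x_k$ makes $u$ tangent, and changes neither this value nor the Hessian of the scale invariant function $J_{2N}$. Moving the two copies of $x_k$ in the directions $\pm u$ gives $\dot M=0$. The left side of \eqref{eq:second} is then negative. \qed

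\subsection{Proof of Theorem~\ref{thm:main}}

Let $X$ be second-order critical, and put $q=\|Q\|$ and $\beta=\|O\|/q$. By Lemma~\ref{lem:id}, $\beta^2\le\chi$.

\medskip\noindent\emph{Step 1: every $\lambda_k$ is small.}
Move only the column $x_k$, in a tangent direction $u$. Then
\[
\tfrac12\tr\bigl((Q\dot M)^2\bigr)=\lambda_ku^\hop Qu+\Re\bigl((x_k^\hop Qu)^2\bigr)\le\lambda_ku^\hop Qu,
\]
because $x_k^\hop Qu$ has zero real part. By \eqref{eq:second}, $H_k(u)+\lambda_ku^\hop Qu\ge0$. Adding a real multiple of $x_k$ to $u$ preserves the first term and does not decrease the second. Hence, for all $u$,
\[
(1-\lambda_k)\,u^\hop Qu\le\lambda_kV_k(u)\le a\lambda_k\|u\|^2.
\]
Choose $k$ with $\lambda_k$ minimal. By \eqref{eq:proj} this value is at most $m/N\le\frac12$, so $q\le2a\min_k\lambda_k$. Together with $\|x_k\|\le1$, we obtain
\begin{equation}\label{eq:lev}
\frac q{2a}\le\lambda_k\le q\le\frac{2am}N\qquad\text{for all }k.
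\end{equation}
Since $N\ge N_0$, it follows that $\lambda_k\le\frac12$.

\medskip\noindent\emph{Step 2: moving one column against all others.}
Let $\Delta$ satisfy $\Delta X^\hop=0$, without being necessarily tangent. Put $r_j=\langle Qx_j,\Delta_j\rangle/\lambda_j$. The columns $\Delta_j-r_jx_j$ form a tangent direction with $\dot M=-2\sum_jr_jx_jx_j^\hop$. By \eqref{eq:proj},
\[
\tfrac12\tr\bigl((Q\dot M)^2\bigr)=2\sum_{j,j'}r_jr_{j'}|\Pi_{jj'}|^2\le2\sum_j\lambda_jr_j^2.
\]
As $x_j$ lies in the kernels of $H_j$ and $K_j$, condition \eqref{eq:second} implies
\begin{equation}\label{eq:kernel}
\sum_j\Bigl((H_j-\lambda_jK_j)(\Delta_j)+\frac2{\lambda_j}\langle Qx_j,\Delta_j\rangle^2\Bigr)\ge0.
\end{equation}

Now fix $k$ and a vector $u$ with $\langle Qx_k,u\rangle=0$. Multiply the other columns by unit scalars so that $\Pi_{jk}=x_j^\hop Qx_k\ge0$ for all $j$. This preserves second-order criticality, $Q$, $V_k$, $K_k$ and all $\lambda_j$ and $\eta_j$. In Steps 2 and 3, $x_j$ and $V_j$ refer to the modified columns.

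Let $z\in\R^N$ be the $k$-th column of $I-\Pi$. Then $Xz=0$, so \eqref{eq:kernel} applies to $\Delta=uz^\top$. We have $z_k=1-\lambda_k$ and
\[
\sum_{j\ne k}z_j^2=\sum_{j\ne k}\Pi_{jk}^2=\lambda_k(1-\lambda_k).
\]
Drop the non-positive terms $-\lambda_jK_j$ for $j\ne k$, write $H_j=H_k+(H_j-H_k)$, and divide by $1-\lambda_k$. The result is
\begin{equation}\label{eq:one}
H_k(u)-(1-\lambda_k)\lambda_kK_k(u)+\frac1{1-\lambda_k}\sum_{j\ne k}\Pi_{jk}^2E_{jk}(u)\ge0,
\end{equation}
where
\[
E_{jk}(u)=\lambda_jV_j(u)-\lambda_kV_k(u)+\frac2{\lambda_j}\langle Qx_j,u\rangle^2.
\]

\medskip\noindent\emph{Step 3: the error terms.}
Fix $j\ne k$ and put $\theta=\eta_j+\eta_k+\beta^2$. We claim that
\begin{equation}\label{eq:err}
\Pi_{jk}^2E_{jk}(u)\le102\,a^2q^3\,\theta\,\|u\|^2.
\end{equation}
The factor $\theta$ is what makes the final conclusion exact.

Suppose first that $l(j)\ne l(k)$. Splitting $Q=D+O$ gives
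\[
\Pi_{jk}\le q\bigl(\sqrt{\eta_j}+\sqrt{\eta_k}+\beta\bigr),
\]
so $\Pi_{jk}^2\le3q^2\theta$. By \eqref{eq:first} and the Cauchy--Schwarz inequality, $\langle Qx_j,u\rangle^2\le\lambda_j^2V_j(u)$. Thus $E_{jk}(u)\le3aq\|u\|^2$, and \eqref{eq:err} follows.

Suppose now that $l(j)=l(k)=l$. Let $y_j=x_j/\|x_j\|$, and write its $l$-th entry as $c_j\sqrt{1-\eta_j}$ with $|c_j|=1$. Define $y_k$ and $c_k$ in the same way, and put $\zeta=|c_j-c_k|\le2$. Since $O_{ll}=0$,
\[
\bigl|\Pi_{jk}-Q_{ll}x_{lj}^*x_{lk}\bigr|\le q\sqrt{\eta_j\eta_k}+q\beta\bigl(\sqrt{\eta_j}+\sqrt{\eta_k}\bigr)\le q\theta.
\]
Here $Q_{ll}x_{lj}^*x_{lk}=b\,c_j^*c_k$ with $b\ge0$. As $\Pi_{jk}\ge0$, also $|\Pi_{jk}-b|\le q\theta$. The two estimates give $\Pi_{jk}\zeta\le2q\theta$. With $\Pi_{jk}\le q$ we conclude that
\begin{equation}\label{eq:phase}
\Pi_{jk}^2(\theta+\zeta)\le3q^2\theta.
\end{equation}

To bound $E_{jk}$, we first compare $\lambda_j$ with $\lambda_k$. By (A1) and \eqref{eq:sep},
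\[
(1-\eta_j)F(e_l)\le V_{y_j}(y_j)=F(y_j)\le V_{c_je_l}(y_j)\le F(e_l)+a\eta_j,
\]
so $|F(y_j)-F(e_l)|\le a\eta_j$. Moreover,
\[
|y_j^\hop Qy_j-Q_{ll}|\le q\eta_j+2q\beta\sqrt{\eta_j}\le2q\theta.
\]
Since $\lambda_j=y_j^\hop Qy_j/F(y_j)$ and $F\ge1$ on unit vectors, $|\lambda_j-Q_{ll}/F(e_l)|\le3aq\theta$. The same holds for $k$. Hence $|\lambda_j-\lambda_k|\le6aq\theta$.

Next, $\sum_i|y_{ij}^2-y_{ik}^2|\le2(\theta+\zeta)$. With (A2), this yields
\[
\lambda_jV_j(u)-\lambda_kV_k(u)\le\bigl(6a^2\theta+4a^2(\theta+\zeta)\bigr)q\|u\|^2.
\]
Finally, $\|y_j-y_k\|\le\sqrt{2\eta_j}+\zeta+\sqrt{2\eta_k}$, so $\|y_j-y_k\|^2\le6(\theta+\zeta)$. Using $\langle Qy_k,u\rangle=0$ and \eqref{eq:lev}, we get
\[
\frac2{\lambda_j}\langle Qx_j,u\rangle^2\le\frac{4a}q\langle Q(y_j-y_k),u\rangle^2\le24aq(\theta+\zeta)\|u\|^2.
\]
Altogether $E_{jk}(u)\le34a^2q(\theta+\zeta)\|u\|^2$. Combined with \eqref{eq:phase}, this proves \eqref{eq:err}.

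\medskip\noindent\emph{Step 4: summation.}
By \eqref{eq:one} and \eqref{eq:err}, every $k$ and every $u$ with $\langle Qx_k,u\rangle=0$ satisfy
\begin{equation}\label{eq:final}
H_k(u)-\tfrac12\lambda_kK_k(u)+204\,a^2q^3\|u\|^2\sum_j(\eta_j+\eta_k+\beta^2)\ge0.
\end{equation}
This inequality no longer involves the phases chosen in Step 2.

Put $p_{lk}=V_k(x_{lk}e_l)$, so that $p_{lk}\ge0$ and $\sum_lp_{lk}=1$. By \eqref{eq:first}, the vectors $u_{lk}=x_{lk}e_l-p_{lk}x_k$ satisfy $\langle Qx_k,u_{lk}\rangle=0$. The forms $H_k$ and $K_k$ take the same values at $u_{lk}$ as at $x_{lk}e_l$. By (A1),
\[
\sum_l\|u_{lk}\|^2\le\sum_lV_k(u_{lk})=1-\sum_lp_{lk}^2\le2(1-p_{l(k),k})\le2a\eta_k.
\]
Insert $u=u_{lk}$ in \eqref{eq:final} and sum over $l$ and $k$. With $T=\sum_k\eta_k^2$, we have
\[
\sum_{j,k}\eta_k(\eta_j+\eta_k+\beta^2)\le2NT+N^2\chi.
\]
Lemma~\ref{lem:id}, \eqref{eq:curv} and \eqref{eq:lev} now give
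\begin{align*}
0&\le-\chi-\frac{\sigma q}{4a^2m}\,T+408\,a^3q^3\bigl(2NT+N^2\chi\bigr)\\
&\le-\Bigl(1-\frac{3264\,a^6m^3}N\Bigr)\chi-\Bigl(\frac\sigma{4a^2m}-\frac{3264\,a^5m^2}N\Bigr)qT.
\end{align*}
Since $4\cdot3264<2^{14}$, both brackets are positive for $N\ge N_0$. Hence $T=0$, and $X$ is separating. \qed

\subsection{Proof of Theorem~\ref{thm:equiv}}

(i)$\Rightarrow$(ii). If $\rho=1$, then by \eqref{eq:bad} we can rescale one column of $A$ so that two sources have identical coefficients $\omega$ and $\gamma$. Every real rotation in the corresponding coordinate plane is then a joint diagonalizer.

(ii)$\Rightarrow$(iii), together with \eqref{eq:N0}, follows from Lemma~\ref{lem:adm} and Theorem~\ref{thm:main}. The implication (iii)$\Rightarrow$(iv) is immediate.

(iv)$\Rightarrow$(i). Let $Y$ be any joint diagonalizer, scaled so that $F(y_k)=1$. Then $S(Y\xi)=\sum_kS(\xi_ky_k)$, and Minkowski's determinant inequality gives $F(Y\xi)\ge\|\xi\|^2$. If $X$ has columns $Y\xi^{(k)}$, the matrix $\sum_k\xi^{(k)}(\xi^{(k)})^\hop/F(Y\xi^{(k)})$ therefore has trace at most $N$. Hence
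\[
J_N(X)\ge-\log|\det Y|^2-m\log(N/m),
\]
with equality at $[Y,\dots,Y]$. By (iv) this global minimizer is separating, and so is $Y$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Here $1-\rho=\delta^2/(1+(1+\delta)^2)\ge\delta^2/5$, so $N\delta^2\le5/4$. Divide $F$ by $F(e_1)=F(e_2)$. For a unit vector $x$ we then have
\[
F(x)^2=1+\frac{\delta^2|x_1|^2|x_2|^2}{1+\delta},\qquad\text{so}\qquad\frac1{F(x)}\ge1-\frac{\delta^2}8.
\]
At a separating matrix, the determinant in \eqref{eq:J} is a product of two integers with odd sum $N$. It is thus at most $(N^2-1)/4$. Take instead $(N-3)/2$ copies of each of $e_1$ and $e_2$, and three real unit vectors at mutual angles $2\pi/3$. The determinant is then at least
\[
\Bigl(\frac N2-\frac{3\delta^2}{16}\Bigr)^2\ge\frac{N^2}4-\frac{3N\delta^2}{16}>\frac{N^2-1}4.
\]
Hence no separating matrix is a global minimizer. \qed

\subsection{Proofs of the Corollaries}

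\begin{proof}[Proof of Corollary~\ref{cor:gd}]
The function $J_N$ is real analytic and has compact sublevel sets. For small $h$, the descent map therefore sends $\{J_N<c\}$ into itself, has invertible differential there, and decreases $J_N$ by at least $\frac h2\|\operatorname{grad}J_N\|^2$. By the standard argument based on the \L ojasiewicz inequality \cite{ama}, every orbit converges to a single critical point.

By Theorem~\ref{thm:equiv}, the differential of the descent map at a non-separating critical point has an eigenvalue larger than one. For a $C^1$ self-map of a manifold with everywhere invertible differential, the points whose orbits converge to such a fixed point form a null set \cite{lee}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Scale the sources as in the proof of Lemma~\ref{lem:adm}. For estimates close to the true matrices, $\frac12\|x\|^2I\preceq\widehat S(x)\preceq2\kappa\|x\|^2I$. Formula \eqref{eq:V} then supplies forms that satisfy (A1) for $2\widehat F$, with $a=16\kappa^2$. These forms need not have the structure \eqref{eq:sep}. However, the derivations of \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:lev} use only (A1) and $N\ge2m$.

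Thus $\|Q\|$ is uniformly bounded at all second-order critical points of the estimated criteria, and these points lie in a fixed compact subset of $\mathcal X_N$. On that set the estimated criteria converge to $J_N$ together with their first two derivatives. Every limit point is therefore second-order critical for $J_N$, and hence separating.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:infomax}]
On $[0,\infty)$ the function $\psi$ is smooth, and $\psi''$ is bounded and strictly negative. The function $u\psi'(u)=\sqrt u\tanh\sqrt u$ increases from $0$ to $\infty$ with positive derivative. Extend $\psi$ to a $C^2$ function on $\R$ with bounded second derivative.

Put $t=(x_1^2,\dots,x_m^2)$. Then $(x^\top s)^2$ has the law of $g_1^2\,\omega^\top t$. By the moment assumption,
\[
G(t,r)=\E\,\psi(e^{-r}g_1^2\,\omega^\top t)+r
\]
is of class $C^2$. For $t\ge0$ with $t\ne0$, we have $G_{rr}>0$, and $G\to\infty$ as $r\to\pm\infty$. By the implicit function theorem, $\Phi(t)=\min_rG(t,r)$ is $C^2$ up to the boundary of the punctured orthant. Its Hessian is $G_{tt}-G_{tr}G_{rt}/G_{rr}\preceq G_{tt}$, evaluated at the minimizing $r$.

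The function $f=e^\Phi$ is homogeneous of degree one, and $F(x)=f(t)$. Homogeneity gives $\nabla\Phi^\top t=1$ and $\nabla^2\Phi\,t=-\nabla\Phi$. For $v\in\R^m$ and $v'=v-(\nabla\Phi^\top v)t$, it follows that
\[
\nabla^2f[v,v]=f\,\nabla^2\Phi[v',v']
\le f\,e^{-2r}\,\E\bigl[\psi''(e^{-r}g_1^2\omega^\top t)\,g_1^4(\omega^\top v')^2\bigr]\le0.
\]
So $f$ is concave. After a common rescaling of the sources, $f\ge1$ on the simplex. The forms $V_x(u)=\sum_l\partial_lf(t)\,u_l^2$ then satisfy (A1) and (A2) for large $a$, since the simplex is compact.

Moreover, $K_x(x_le_l)=-2x_l^4\,\partial_l^2f(t)$. By the last display, $\partial_l^2f(t)=0$ forces $\omega_l$ to be almost surely proportional to $\omega^\top t$. This can happen for at most one $l$. The second smallest of the numbers $-2\partial_l^2f(t)$ is therefore a positive continuous function on the simplex, which gives (A3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
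By Theorem~\ref{thm:double}, any returned matrix is a demixing matrix. Once $N\ge N_0$, Step 2 yields a separating $X$, and $\lambda_k\le\frac12$ for all $k$ by \eqref{eq:lev}. A source extracted by only one column would give $\lambda_k=1$. So each column has a partner, which we may take equal to it after a change of phase. Moving the two in opposite directions in \eqref{eq:second} proves \eqref{eq:test}, and the algorithm stops.
\end{proof}

\end{document}
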